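# Gauss–Newton Methods and Student's t Kalman Smoothers that Converge to Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aravkin, Burke and Pillonetto proved that an inexact Gauss–Newton line search method for convex-composite problems has stationary cluster points when its directions are bounded. We strengthen stationarity to local minimality. The method is unchanged, except that its direction is drawn at random from the set of directions it already allows.

Suppose that the subproblems are strongly convex, the Jacobian is locally Lipschitz, and the required fraction of model decrease is small. We show that, from every starting point and with probability one, a cluster point is a local minimizer provided that the usual error bound holds there and the stationary set is locally conical and does not separate the space. The whole sequence then converges linearly. No active manifold, strict complementarity, second derivative, definability or generic perturbation is needed.

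The result covers Student's t Kalman smoothers, their mixtures with nonsmooth convex losses, and piecewise quadratic problems. Examples show that the error bound, the nonseparation condition and the restriction on the fraction cannot be removed.

## 1. Introduction

A Kalman smoother recovers the trajectory of a dynamic system by penalizing process and measurement residuals. Aravkin, Burke and Pillonetto [1] showed that Student's t penalties allow a smoother to discount outliers and to follow jumps. The resulting objective is nonconvex. They write it as $K=\rho\circ F$, with $\rho$ convex and $F$ smooth, and apply a Gauss–Newton method based on [3]. It accepts any direction that achieves a fraction $\eta$ of the best model decrease, and then backtracks. Their main theorem [1, §5] states that cluster points approached with bounded directions are stationary.

Later work sharpened this first-order theory. Burke and Engle [4] treat constraints and other step rules. Variants of the method have convergent iterates for definable data [15, 20], and converge linearly under an error bound [8] of the kind studied by Luo and Tseng [12]. These results allow the limit to be a saddle point.

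A second line of work excludes saddles. In the smooth case this is done by noise [16] or by random initialization [11], and Muşat and Boumal [13] cover a modified Armijo search. The closest nonsmooth result is due to Davis and Drusvyatskiy [6]. They prove that an exact, damped prox-linear method locally escapes saddles that have negative curvature along a smooth active manifold, and they leave a global statement open. The perturbed and stochastic methods of [5, 7, 17] also rely on an active manifold or a locally $C^2$ envelope.

Without such structure, proximal methods can fail. The origin is a saddle of

$$(|x_1|+|x_2|)^2-2x_1^2, \tag{1.1}$$

yet it attracts an open set under the proximal point method [6]. A related failure for a sparse model appears in [21]. Ouyang and Milzarek [14] ask whether saddles can be avoided when the second subderivative is not a generalized quadratic form.

In this paper we show that the inexactness permitted in [1] is enough to avoid such points. Our result differs from the work above in three respects. First, it needs no smooth structure at the saddle, and it applies to (1.1). Second, it holds from every initial point, for the given data, with the original line search. Third, its conclusion is local minimality itself. In exchange we assume more than the general theorem of [1], namely a locally Lipschitz Jacobian and strongly convex subproblems. Every smoother in [1] has both properties.

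The proof uses no unstable eigenvalue. We show by a topological argument that the level set through a nearby iterate leads away from the stationary set, along a path whose length is controlled at every scale. Inexact steps can follow this path while losing almost no objective value. One accurate step then falls below the value at the saddle.

Section 2 defines the stationary points we consider, and Section 3 the random directions. Section 4 gives two concrete rules and describes the smoothers. Section 5 contains the main theorem, and Section 6 tests its hypotheses.

## 2. Stationary Points and Error Bounds

Throughout, $\rho:\mathbb R^m\to\mathbb R$ is convex, $F:\mathbb R^n\to\mathbb R^m$ has a locally Lipschitz Jacobian $F'$, and $K=\rho\circ F$. The subdifferential of $K$ is $\partial K(x)=F'(x)^T\partial\rho(F(x))$ [19, Theorem 10.6]. The stationary set
$$Z=\{x\mid 0\in\partial K(x)\}$$
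is closed. We write $\mathbb B$ for the closed unit ball.

**Definition 2.1.** A point $\bar x\in Z$ is *admissible* if the following hold.

- **(E)** There is $\kappa>0$ such that $\|v\|\ge\kappa\operatorname{dist}(x,Z)$ for all $x$ near $\bar x$ and all $v\in\partial K(x)$.
- **(N)** There are a closed cone $T$ with $\mathbb R^n\setminus T$ connected, and a bi-Lipschitz homeomorphism $\Theta$ from a neighborhood $O$ of $0$ onto a neighborhood of $\bar x$, such that $\Theta(0)=\bar x$ and $\Theta(T\cap O)=Z\cap\Theta(O)$.

Condition (E) is the standard hypothesis for linear convergence [8]. Condition (N) holds if $\bar x$ is isolated in $Z$ and $n\ge2$. It also holds if $Z$ is locally a $C^1$ manifold, or a finite union of polyhedra, of dimension at most $n-2$. Neither condition distinguishes minimizers from saddles.

## 3. Generalized Search Direction Framework

Let $U(x)$ be symmetric, positive semidefinite and continuous in $x$. Following [1], set
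$$\Delta(x;d)=\rho\big(F(x)+F'(x)d\big)+\tfrac12d^TU(x)d-K(x).$$
We assume that $\Delta(x;\cdot)$ is strongly convex, uniformly for $x$ in compact sets. Let $p(x)$ be its minimizer, and for $\eta\in[0,1)$ put
$$\delta(x)=-\Delta(x;p(x)),\qquad D(x,\eta)=\{d\mid\Delta(x;d)\le-\eta\,\delta(x)\}.$$
The subdifferential of $\Delta(x;\cdot)$ at $0$ is $\partial K(x)$, so $\delta(x)=0$ exactly when $x\in Z$.

Fix $\beta,\gamma\in(0,1)$. When $\Delta(x;d)<0$, the *Armijo step* is the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$K(x+td)\le K(x)+\beta t\Delta(x;d).$$

**Lemma 3.1.** *The function $\delta$ is continuous. For each closed ball $X$ there are constants $0<\sigma\le1\le L$ such that, for $x,y\in X$, $v\in\partial K(x)$ and $d\in D(x,0)$,*

$$\|d-p(x)\|^2\le\tfrac2\sigma\big(\Delta(x;d)+\delta(x)\big),\qquad\|d\|^2\le\tfrac8\sigma\delta(x), \tag{3.1}$$

$$|K(x+e)-K(x)-\Delta(x;e)|\le L\|e\|^2\quad\text{if } x+e\in X\text{ or }e\in D(x,0), \tag{3.2}$$

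$$K(y)\ge K(x)+\langle v,y-x\rangle-L\|y-x\|^2. \tag{3.3}$$

*If $\Delta(x;d)<0$ and $L\|d\|^2\le(1-\beta)|\Delta(x;d)|$, the Armijo step is $1$. If $x\notin Z$ and $d\in D(x,\theta)$ with $\theta>0$, the Armijo step satisfies*

$$K(x+td)\le K(x)-c_0\theta^2\delta(x),\qquad c_0:=\frac{\beta\gamma(1-\beta)\sigma}{8L}. \tag{3.4}$$

*Proof.* Let $\sigma\le1$ be a modulus of strong convexity valid on $X$. This gives the first bound in (3.1). Applying it to $d$ and to $0$ gives the second.

Since $\delta(x)\le\|v\|^2/(2\sigma)$, the sets $D(x,0)$ are uniformly bounded for $x\in X$. Thus $\delta$ is a maximum of a continuous function over a fixed compact set, and is continuous. On bounded sets $\rho$ and $F'$ are Lipschitz and $U$ is bounded, which gives (3.2). Then (3.3) follows from $\Delta(x;e)\ge\langle v,e\rangle$.

For $t\in(0,1]$, convexity and (3.2) give
$$K(x+td)-K(x)\le t\Delta(x;d)+Lt^2\|d\|^2.$$
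So the Armijo test holds whenever $Lt\|d\|^2\le(1-\beta)|\Delta(x;d)|$. For $d\in D(x,\theta)$, this and (3.1) yield $t\ge\gamma(1-\beta)\sigma\theta/(8L)$, which proves (3.4). ∎

The next estimates are of a known type. The comparison with a proximal point follows [8].

**Lemma 3.2.** *Let $\bar x\in\operatorname{int}X$ be admissible. Then $K$ is constant on $Z$ near $\bar x$. There are $\mu>0$ and $c_1\in(0,1]$, depending only on $L$ and $\kappa$, such that for $x$ near $\bar x$ and $v\in\partial K(x)$,*

$$\|v\|\ge\mu\,|K(x)-K(\bar x)|^{1/2},\qquad K(x)\ge K(\bar x)-L\operatorname{dist}(x,Z)^2, \tag{3.5}$$

$$\delta(x)\ge c_1\max\{\operatorname{dist}(x,Z)^2,\ K(x)-K(\bar x)\}. \tag{3.6}$$

*Proof.* By (3.3), $|K(z)-K(z')|\le L\|z-z'\|^2$ on $Z\cap X$. Hence $K$ is constant along Lipschitz curves in this set, and (N) gives the first claim.

Apply (3.3) in both directions between $x$ and a nearest point of $Z$. This gives the second bound in (3.5). Together with (E), it also gives $|K(x)-K(\bar x)|\le(\kappa^{-1}+L\kappa^{-2})\|v\|^2$, which is the first.

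Let $y$ minimize $K+2L\|\cdot-x\|^2$ over $X$. By minimality and (3.2),
$$K(y)+2L\|y-x\|^2\le K(x)\le K(y)+L\|y-x\|^2+\delta(x).$$
Therefore $L\|y-x\|^2\le\delta(x)$ and $K(x)-K(y)\le2\delta(x)$. In particular $y\to\bar x$ as $x\to\bar x$, so $4L(x-y)\in\partial K(y)$ for $x$ near $\bar x$. Now (E) and (3.5) at $y$ give
$$\operatorname{dist}(x,Z)\le(1+4L/\kappa)\sqrt{\delta(x)/L},\qquad K(x)-K(\bar x)\le(2+16L/\mu^2)\,\delta(x).$$
This proves (3.6). ∎

A *rule* assigns to each $x\notin Z$, measurably, an absolutely continuous probability distribution $P_x$ on $D(x,\eta)$. We ask that it can imitate every allowed direction, both in position and in predicted decrease.

**Definition 3.3.** A rule is *full* if, for every closed ball $X$ and $\varepsilon>0$, there is $\pi>0$ such that
$$P_x\Big\{d\ \Big|\ \|d-e\|\le\varepsilon\sqrt{\delta(x)},\ \ |\Delta(x;d)-\Delta(x;e)|\le\varepsilon\,\delta(x)\Big\}\ge\pi$$
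for all $x\in X\setminus Z$ and $e\in D(x,\eta)$.

The rule need not be unbiased or symmetric.

## 4. Special cases

In the first two cases we fix $x\in X\setminus Z$ and write $p=p(x)$ and $\delta=\delta(x)$.

**Quadratic subproblems.** Suppose that $\Delta(x;\cdot)$ is quadratic, with Hessian $G^TG$ for a square matrix $G$. The uniform distribution on $D(x,\eta)$ is the law of

$$d=p+\sqrt{2(1-\eta)\delta}\;G^{-1}\omega,\qquad\omega\text{ uniform on }\mathbb B. \tag{4.1}$$

Here $\Delta(x;d)=-\delta+(1-\eta)\delta\|\omega\|^2$. Moving $\omega$ by at most $\tau\le1$ moves $d$ by at most $\tau\sqrt{2\delta/\sigma}$ and $\Delta$ by at most $2\tau\delta$. The probability that $\omega$ lies within $\tau$ of a given point of $\mathbb B$ is at least $(\tau/2)^n$. So this rule is full.

**General subproblems.** Let $\ell$ be the Lipschitz constant of $\Delta(x;\cdot)$ on $D(x,0)+\mathbb B$, and let $\varrho=\min\{1,\sqrt\delta,\delta/\ell\}$. Draw independently $\theta$ uniform on $(\eta,1)$, a standard normal vector $\zeta$, and $\omega$ uniform on $\mathbb B$. Set

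$$d=\operatorname{proj}_{D(x,\theta)}\big(\sqrt\delta\,\zeta\big)+(\theta-\eta)\varrho\,\omega. \tag{4.2}$$

The last term makes the law absolutely continuous. It changes $\Delta$ by at most $(\theta-\eta)\delta$, so $d\in D(x,\eta)$.

To see that (4.2) is full, take $e\in D(x,\eta)$, write $\Delta(x;e)=-\theta_e\delta$, and let $0<\tau<1-\eta$. Put $\theta'=\min\{\theta_e,1-\tau\}$. With probability at least $\tau$ we have $\theta\in(\theta',\theta'+\tau)$. In that case $|\theta-\theta_e|\le\tau$, and $D(x,\theta)$ has a boundary point $b$ with $\|b-e\|\le2\sqrt{2\tau\delta/\sigma}$:

- If $\theta_e>1-\tau$, any boundary point will do, by (3.1).
- Otherwise take $b=e+\lambda(p-e)$ with $\lambda\in[0,1]$. Convexity gives $\lambda\le\tau/(1-\theta_e)$, and (3.1) gives $\|p-e\|^2\le2(1-\theta_e)\delta/\sigma$.

Let $u$ be a unit outer normal to $D(x,\theta)$ at $b$. Since $\|b\|/\sqrt\delta\le\sqrt{8/\sigma}$, the event
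$$\|\zeta-b/\sqrt\delta-u\|<\tau,\qquad\|\omega\|\le\tau$$
has conditional probability bounded below in terms of $\tau,\sigma,n$. On this event the projection in (4.2) is a boundary point within $\tau\sqrt\delta$ of $b$. Hence
$$\|d-e\|\le\big(2\tau+2\sqrt{2\tau/\sigma}\big)\sqrt\delta,\qquad|\Delta(x;d)-\Delta(x;e)|\le2\tau\delta.$$
Taking $\tau$ small proves that the rule is full.

**Kalman smoothers.** For $k=1,\dots,N$, consider the residuals $w_k=x_k-g_k(x_{k-1})$ and $v_k=z_k-h_k(x_k)$, with $x_0$ known. Whiten them by their positive definite covariances and split them into blocks $u_j(x)$. Let $\mathcal S$ index the Student's t blocks, with degrees of freedom $s_j$, and set

$$K(x)=f(x)+\sum_{j\notin\mathcal S}\rho_j(u_j(x)),\qquad f=\sum_{j\in\mathcal S}\frac{s_j}2\ln\Big(1+\frac{\|u_j\|^2}{s_j}\Big). \tag{4.3}$$

For process blocks outside $\mathcal S$ we take $\rho_j=\frac12\|\cdot\|^2$. For measurement blocks, $\rho_j$ may be any finite nonnegative convex function, such as the $\ell_1$, Huber or Vapnik loss. The composite data are
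$$F=\big(f,(u_j)_{j\notin\mathcal S}\big),\qquad\rho(c,u)=c+\sum_{j\notin\mathcal S}\rho_j(u_j),\qquad U=\sum_{j\in\mathcal S}\frac{s_j\,(u_j')^Tu_j'}{s_j+\|u_j\|^2}.$$

When every $\rho_j$ is $\frac12\|\cdot\|^2$, these are the smoothers of [1]. We have left out the indicator of $c\ge0$ that appears there. This does not change $K$, and it gives the block tridiagonal quadratic subproblem solved in [1]. With $G$ the block Cholesky factor, (4.1) adds one triangular solve, so the work per iteration remains linear in $N$.

## 5. Algorithm and Global Convergence

**Algorithm 5.1.** *Gauss–Newton method with random directions.* The inputs are $x^0\in\mathbb R^n$, parameters $\beta,\gamma\in(0,1)$ and $\eta\in[0,1)$, and a rule. For $\nu=0,1,\dots$:

1. Stop if $\delta(x^\nu)=0$.
2. Draw $d^\nu\in D(x^\nu,\eta)$ from $P_{x^\nu}$, using fresh randomness.
3. Compute the Armijo step $t_\nu$ and set $x^{\nu+1}=x^\nu+t_\nu d^\nu$.

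For $\eta>0$, every realization is a run of the algorithm of [1] with termination tolerance zero. We also allow $\eta=0$, for which $\Delta(x^\nu;d^\nu)<0$ almost surely, by absolute continuity.

**Theorem 5.2.** *Each admissible point $\bar x$ has a threshold $\bar\eta(\bar x)>0$ with the following property. For every $x^0$, every $\eta\in[0,1)$ and every full rule, with probability one, one of the following occurs:*

1. *The algorithm stops at a stationary point.*
2. *$\|x^\nu\|\to\infty$.*
3. *The sequence has cluster points, and all of them are stationary. If a cluster point $\bar x$ is admissible and $\eta\le\bar\eta(\bar x)$, then $\bar x$ is a local minimizer of $K$, and $x^\nu\to\bar x$ R-linearly.*

*The first alternative has probability zero if $x^0\notin Z$ and $Z\cap\{K\le K(x^0)\}$ has measure zero. The threshold depends only on $n,\beta,\gamma,\kappa,T$, the bi-Lipschitz constant of $\Theta$, and the constants $L,\sigma$ of a ball $X$ with $\bar x$ in its interior.*

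With $\eta=0$ the conclusion applies to all admissible points, so no tuning is needed.

We first prove two lemmas. In both, $\bar x$ is admissible and is not a local minimizer, and we normalize so that $\bar x=0$ and $K(0)=0$. The constants $\Lambda$ and $\bar\eta$ below depend only on the stated parameters and on the data listed in the theorem.

**Lemma 5.3.** *For any $A,M>0$ there is $\Lambda>0$ such that the following holds for all small $r>0$. If $K(x)=r^2$ and $\|x\|\le Ar$, then a path in $\{K=r^2\}$ of length at most $\Lambda r$ joins $x$ to a point $y$ with $\operatorname{dist}(y,Z)\ge Mr$.*

*Proof.* Put
$$S=\{y\in X\mid K(y)\le r^2\},\qquad\varphi=\operatorname{dist}(\cdot,S),\qquad s=\frac{\mu r}{16L}.$$
A constant $R\ge\max\{1,\mu/(2L)\}$ will be fixed in Step 4. The letter $C$ denotes constants independent of $x$, $r$ and $R$. All points constructed below lie within $CRr$ of the origin. For small $r$ they are therefore interior to $X$, and Lemma 3.2 and the chart $\Theta$ apply to them.

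*Step 1: projection onto $S$.* This is the positive reach argument of [9]. Suppose that $K(y)\ge r^2$, let $v\in\partial K(y)$, and set $w=v/(2L)$. By (3.5) and (3.3),

$$\|w\|\ge\frac{\mu\sqrt{K(y)}}{2L}\ge8s,\qquad K(y')\ge K(y)+L\big(\|w\|^2-\|y'-y-w\|^2\big) \tag{5.1}$$

for $y'\in X$. So the open ball with center $y+w$ and radius $\|w\|$ misses $S$, and

$$\varphi(y+\tau w/\|w\|)\ge\tau\qquad(0\le\tau\le\|w\|). \tag{5.2}$$

Now let $0<\varphi(z)\le4s$, and let $y$ be a nearest point of $S$. Then $K(y)=r^2$ and $0\notin\partial K(y)$. By the multiplier rule [19, Proposition 10.3], $z-y$ is a positive multiple of some $v\in\partial K(y)$. Since $\|v\|\ge16Ls$, (3.3) gives
$$\langle z-y,y'-y\rangle\le\tfrac14\|y'-y\|^2\qquad(y'\in S).$$
Adding this inequality for two such pairs $(z,y)$ and $(z',y')$ gives $\|y-y'\|\le2\|z-z'\|$. Thus the projection $\Pi$ onto $S$ is single-valued and 2-Lipschitz on $\{0<\varphi\le4s\}$ near the origin, with values in $\{K=r^2\}$.

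*Step 2: an upper arc.* Start at $y_0=x$. Choose $w_i\in\partial K(y_i)/(2L)$, and set $y_{i+1}=y_i+w_i$ as long as $\|w_i\|<Rr$. By (5.1),
$$K(y_{i+1})\ge K(y_i)+L\|w_i\|^2\ge\chi K(y_i),\qquad\chi:=1+\frac{\mu^2}{4L}.$$
If $w_0,\dots,w_i$ all have norm less than $Rr$, then $K(y_i)\le CR^2r^2$ by (5.1). Also $L\|w_j\|^2\le\chi^{j+1-i}K(y_i)$ for $j<i$. Hence $\sum_{j\le i}\|w_j\|\le CRr$. By induction the construction stays within $CRr$ of the origin. Since $K(y_i)$ grows geometrically, there is a first index $I$ with $\|w_I\|\ge Rr$.

Define
$$z_0=x+2s\,w_0/\|w_0\|,\qquad a=y_I+Rr\,w_I/\|w_I\|.$$
The upper arc is the part of the polygon $y_0,\dots,y_I,a$ that runs from $z_0$ to $a$. By (5.2), $\varphi(z_0)=2s$ and $\Pi(z_0)=x$.

On the rest of this arc $\varphi>2s$. On the first segment this is (5.2). On a later segment, a point at distance $\tau$ from $y_i$ has $\varphi\ge\max\{\tau,8s-\tau\}\ge4s$, because $\varphi(y_i)\ge\|w_{i-1}\|\ge8s$. Finally, $Z$ is locally contained in $S$, so $\operatorname{dist}(a,Z)\ge\varphi(a)\ge Rr$.

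*Step 3: a lower arc.* By (3.3), $K+L\|\cdot\|^2$ is convex on $X$. Hence from each point of $\operatorname{int}X$ there is an absolutely continuous curve with
$$\dot y\in-\partial K(y),\qquad\tfrac{d}{dt}K(y)=-\|\dot y\|^2\quad\text{a.e.},$$
defined as long as it stays in $\operatorname{int}X$ [2, Chapter III]. By (3.5), its length between the levels $r^2$ and $-R^2r^2$ is at most
$$\int_{-R^2r^2}^{r^2}\frac{dc}{\mu\sqrt{|c|}}=\frac{2(1+R)r}{\mu}.$$
Once $K$ is negative, the curve reaches the level $-R^2r^2$, because $\frac d{dt}K(y)\le-\mu^2|K(y)|$.

Go straight from $z_0$ to $x$, and then follow this curve. If $K$ never becomes negative, the curve has finite length and converges. Its limit lies in $Z$, since the graph of $\partial K$ is closed. In that case continue inside $Z$ to the origin, along the image under $\Theta$ of a ray of $T$. The origin is interior to $S$ and is not a local minimizer. So a segment in $S$ of length at most $r$ leads from it to a point with $-r^2<K<0$. Follow the subgradient curve from there.

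In either case we obtain an arc from $z_0$ to a point $b$ with $K(b)=-R^2r^2$. On it $\varphi<2s$, except at $z_0$. By (3.5), $\operatorname{dist}(b,Z)\ge Rr/\sqrt L$.

*Step 4: closing the loop.* The points $\Theta^{-1}(a)/(Rr)$ and $\Theta^{-1}(b)/(Rr)$ belong to a compact set
$$\{\xi\mid\|\xi\|\le C,\ \operatorname{dist}(\xi,T)\ge1/C\}.$$
Since $\mathbb R^n\setminus T$ is open and connected, this set lies in a compact path-connected subset of $\mathbb R^n\setminus T$ that is independent of $x$, $r$ and $R$. Scaling by $Rr$ and applying $\Theta$ gives a third arc, from $a$ to $b$, at distance at least $Rr/C$ from $Z$. Fix $R$ so large that this distance is at least $Mr+2s$.

*Step 5: crossing the loop.* We use the path-following argument from the game of Hex [10]. The three arcs form a loop in $CRr\,\mathbb B$. Extend it to a continuous map from a disc into that ball. Triangulate the disc so that the image of every triangle has diameter at most $s/2$, and so that the three junctions of the arcs are vertices.

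Call a vertex *high* if $\varphi>2s$ at its image, and *low* otherwise. Call an edge *mixed* if it has one end of each kind. Every triangle has zero or two mixed edges. The upper and lower arcs together carry exactly one mixed edge, whose low end maps to $z_0$. Enter through this edge and pass from triangle to triangle through mixed edges. The walk must leave through another mixed boundary edge, which lies on the third arc.

The images of the low ends of these edges form a sequence from $z_0$ to a point $z_*$ of the third arc. Its gaps are at most $s/2$, and $3s/2\le\varphi\le2s$ at each of its points. Take a shortest subsequence from $z_0$ to $z_*$ with gaps at most $s$. Nonconsecutive points in it are more than $s$ apart. By comparing volumes, it has at most $2(1+2CRr/s)^n$ points, a number independent of $r$ and $x$.

The polygon through these points lies in $\{s\le\varphi\le3s\}$. Its image under $\Pi$ is a path in $\{K=r^2\}$ of length at most $4s(1+2CRr/s)^n=:\Lambda r$. It starts at $x$ and ends at $y=\Pi(z_*)$, where $\operatorname{dist}(y,Z)\ge Mr$. ∎

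Call a step from $x$ *good* if its direction lies in $D(x,\frac12)$. Taking $e=p(x)$ in Definition 3.3 shows that the probability of a good step is bounded below on each ball. Put $H=8/c_0$. By (3.4), for $x\in X$, $c\in\mathbb R$ and $r>0$,

$$K(x)\le c+r^2\ \text{ and }\ \delta(x)\ge Hr^2\quad\Longrightarrow\quad\text{a good step takes $K$ below $c$.} \tag{5.3}$$

**Lemma 5.4.** *For every $A>0$ there is $\bar\eta>0$ with the following property. If $\eta\le\bar\eta$ and the rule is full, there is $\pi_0>0$ such that, for all small $r>0$, a run started at any $x$ with $K(x)=r^2$ and $\|x\|\le Ar$ reaches $\{K<0\}$ with probability at least $\pi_0$.*

*Proof.* Take $\Lambda$ from Lemma 5.3 with $M=1+\sqrt{H/c_1}$. Define
$$C_0=1+\frac4{\sqrt{\sigma c_1}}+\frac4{c_1},\qquad B=\frac{18LC_0^2}{1-\beta},$$
$$a_0=\frac{\exp(-2B\Lambda)}{2B},\qquad a_{i+1}=a_i+2Ba_i^2,\qquad\bar\eta=\frac{Ba_0^2}{H}.$$
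Let $J$ be the least integer with $\sum_{i<J}a_i\ge\Lambda$. Since $a_i\le a_0\exp(2B\sum_{j<i}a_j)$, we have $a_i\le1/(2B)$ for $i<J$, and $a_J\le1/B$.

On the path of Lemma 5.3 choose points $y_0=x,y_1,\dots,y_J=y$ with $\|y_{i+1}-y_i\|\le a_ir$. We track them by means of the condition

$$\|x^i-y_i\|\le C_0a_ir,\qquad(1-a_i)r^2\le K(x^i)\le r^2, \tag{5.4}$$

which holds for $i=0$. All points involved are within $O(r)$ of the origin.

Assume (5.4), and write $\delta=\delta(x^i)$, $p=p(x^i)$ and $\Delta=\Delta(x^i;\cdot)$. If $\delta\ge Hr^2$, a good step reaches $\{K<0\}$ by (5.3). This case must occur if $i=J$, since then $\operatorname{dist}(x^J,Z)\ge(M-1)r$ and (3.6) applies.

So let $i<J$ and $\delta<Hr^2$. By (3.6), $\delta\ge c_1r^2/2$. Put $g=Ba_i^2r^2$ and $e_0=y_{i+1}-x^i$. Then
$$g\le\tfrac12a_ir^2<\delta,\qquad\|e_0\|\le2C_0a_ir\le r,\qquad L\|e_0\|^2\le g.$$
By (3.2) and (5.4), $-g\le\Delta(e_0)\le a_ir^2+g$. Since $\Delta(p)=-\delta<-g$, there is $\lambda\in[0,1)$ such that $e=e_0+\lambda(p-e_0)$ satisfies $\Delta(e)=-g$. Convexity gives $\lambda\delta\le a_ir^2+2g\le2a_ir^2$. Hence, by (3.1),
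$$\|e-e_0\|\le\frac{2a_ir^2}{\delta}\Big(\sqrt{2\delta/\sigma}+r\Big)\le(C_0-1)a_ir.$$
Moreover $\eta\delta\le Ba_0^2r^2\le g$, so $e\in D(x^i,\eta)$.

Apply Definition 3.3 with $\varepsilon=\min\{a_0/\sqrt H,\bar\eta/2\}$. With probability bounded below independently of $x$, $r$ and $i$, the drawn direction satisfies
$$\|d-e\|\le a_ir,\qquad|\Delta(d)+g|\le g/2.$$
Then $\|d-e_0\|\le C_0a_ir$ and $\|d\|\le3C_0a_ir$, so
$$L\|d\|^2\le(1-\beta)g/2\le(1-\beta)|\Delta(d)|.$$
By Lemma 3.1 the Armijo step is $1$, and
$$K(x^i)\ge K(x^{i+1})\ge K(x^i)-2g\ge(1-a_{i+1})r^2.$$
Since $x^{i+1}-y_{i+1}=d-e_0$, condition (5.4) holds at $i+1$.

Thus each stage either reaches $\{K<0\}$ or passes (5.4) to the next index, with conditional probability at least a fixed $\pi>0$. We may take $\pi_0=\pi^{J+1}$. ∎

*Proof of Theorem 5.2.* We first discard countably many events of probability zero.

By Lemma 3.2 and the Lindelöf property, $K$ takes only countably many values at admissible points. For each such value $c$, let $\psi_c(x)$ be the probability that a run from $x$ reaches $\{K<c\}$. By the Markov property and Lévy's zero–one law, almost surely every infinite run satisfies

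$$K(x^\nu)\ge c\text{ for all }\nu\quad\Longrightarrow\quad\psi_c(x^\nu)\to0. \tag{5.5}$$

Next let $W$ be an open ball with rational center and radius. Each step from $W$ is good with conditional probability at least some $q_W>0$. By thinning, on an enlarged probability space there are independent Bernoulli variables $\xi_1,\xi_2,\dots$ with mean $q_W$, such that the $i$th step taken from $W$, if there is one, is good whenever $\xi_i=1$. Almost surely the ones have density $q_W$. Also, almost surely, for every rational $\lambda\in(0,1)$,

$$\sum_{j\ge0}\lambda^{\xi_i+\dots+\xi_{i+j-1}}\le\frac2{1-\lambda}\quad\text{for infinitely many }i. \tag{5.6}$$

Indeed, these sums are finite and form a stationary ergodic sequence. The bound has positive probability, as one sees by prescribing a long initial string of ones.

Fix an infinite run with all these properties, and suppose that $\|x^\nu\|\not\to\infty$. Let $\bar x$ be a cluster point. Then $K(x^\nu)$ decreases strictly to $c=K(\bar x)$.

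If $\delta(\bar x)>0$, choose $W\ni\bar x$ on which $\delta\ge\delta(\bar x)/2$. Infinitely many good steps start in $W$, and (3.4) forces $K(x^\nu)\to-\infty$. This is impossible, so $\bar x$ is stationary.

Now let $\bar x$ be admissible. Choose $W\subset X$ containing $\bar x$ on which Lemma 3.2 holds, and put $r_\nu=(K(x^\nu)-c)^{1/2}$. If $x^\nu\in W$ and $\delta(x^\nu)\ge Hr_\nu^2$, then $\psi_c(x^\nu)\ge q_W$ by (5.3). By (5.5) this happens only finitely often. So for large $\nu$ with $x^\nu\in W$, (3.1) gives

$$\|x^{\nu+1}-x^\nu\|\le C_1r_\nu,\qquad C_1:=\sqrt{8H/\sigma}. \tag{5.7}$$

Fix a rational $\lambda$ with $(1-c_0c_1/4)^{1/2}\le\lambda<1$. By (3.4) and (3.6), a good step from $W$ gives $r_{\nu+1}\le\lambda r_\nu$. No step increases $r_\nu$. Since good steps have positive lower density, $r_\nu$ decays geometrically along the visits to $W$. By (5.7), the steps that start in $W$ have finite total length.

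After a sufficiently late visit close to $\bar x$, the run therefore cannot leave $W$. It converges to $\bar x$, and (5.7) shows that the convergence is R-linear.

Summing (5.7) and using (5.6), we find that
$$\|x^\nu-\bar x\|\le Ar_\nu\quad\text{for infinitely many }\nu,\qquad A:=\frac{2C_1}{1-\lambda}.$$
The constant $A$ does not depend on $\eta$ or on the rule. If $\bar x$ is a local minimizer, any threshold will do. Otherwise let $\bar\eta(\bar x)$ be given by Lemma 5.4 for this $A$. For $\eta\le\bar\eta(\bar x)$, that lemma yields $\psi_c(x^\nu)\ge\pi_0$ infinitely often, contradicting (5.5). This proves the third alternative.

Finally, $x^{\nu+1}$ is one of the countably many points $x^\nu+\gamma^id^\nu$. By absolute continuity it almost surely misses any given null set. This proves the assertion about finite termination. ∎

For two broad classes of problems, the alternatives reduce to a single outcome.

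**Corollary 5.5.** *Suppose that $x^0\notin Z$, that $\mathcal L=\{K\le K(x^0)\}$ is bounded, and that one of the following holds.*

- **(a)** *$n\ge2$, and each $\bar x\in Z\cap\mathcal L$ has a constant $\kappa>0$ with $\operatorname{dist}(0,\partial K(x))\ge\kappa\|x-\bar x\|$ near $\bar x$.*
- **(b)** *$K$ is the sum of a quadratic function and a finite convex piecewise linear-quadratic function, and $\dim Z\le n-2$.*

*Then there is $\bar\eta>0$ such that, for every $\eta\in[0,\bar\eta]$ and every full rule, the iterates almost surely converge R-linearly to a local minimizer.*

*Proof.* Take $L$ and $\sigma$ for one ball containing $\mathcal L$ in its interior. In case (a), the compact set $Z\cap\mathcal L$ is discrete and hence finite. Each of its points is admissible with $T=\{0\}$, and we take the least threshold.

In case (b), the graph of $\partial K$ is a finite union of polyhedra [19, Proposition 12.30], and so is $Z$. Robinson's theorem [18] gives $\kappa,\varepsilon>0$ such that $\kappa\operatorname{dist}(x,Z)\le\|v\|$ whenever $v\in\partial K(x)$ and $\|v\|\le\varepsilon$. This implies (E) within distance $\varepsilon/\kappa$ of $Z$. Near each of its points, $Z$ coincides with a translate of one of finitely many cones. These are finite unions of polyhedral cones of dimension at most $n-2$, so their complements are connected. Again one threshold serves for all points.

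In both cases $Z\cap\mathcal L$ has measure zero and the iterates are bounded. Theorem 5.2 gives the result. ∎

The argument for (b) also shows that the origin is admissible for (1.1), of which it is the only stationary point.

**Corollary 5.6 (Smoothers).** *Let $g_k$ and $h_k$ have locally Lipschitz Jacobians. Then Theorem 5.2 applies to the smoother (4.3), and its second alternative cannot occur. If $x^0\notin Z$ and condition (a) holds, the conclusion of Corollary 5.5 holds as well.*

*Proof.* The function $\rho$ is finite and convex, $F'$ is locally Lipschitz, and $U$ is continuous.

Let $E(x)$ be the Jacobian of the whitened process residuals. It is block lower triangular with invertible diagonal blocks, so it is invertible. The function $\Delta(x;\cdot)$ is a convex function plus $\frac12d^TE(x)^T\Omega(x)E(x)d$, where $\Omega(x)$ is diagonal with entries $1$ or $s_j/(s_j+\|u_j(x)\|^2)$. The matrix of this quadratic is continuous and positive definite. Hence the subproblems are strongly convex, uniformly on compact sets.

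All terms of (4.3) are nonnegative, so a bound on $K$ bounds every $w_k$. The recursion $x_k=g_k(x_{k-1})+w_k$ then bounds $x$. ∎

## 6. Examples

We now show that three hypotheses are needed in the range $\eta\in(0,1)$ used in [1], however the directions are selected. In each example $\rho$ is the identity on $\mathbb R$, $F=K$ and $U=uI$.

Let $x^+$ be the next iterate, and put $\ell=\|x^+-x\|$. Every $d\in D(x,\eta)$ has $\|d\|\le2\|\nabla K(x)\|/u$ and $|\Delta(x;d)|\ge\eta\|\nabla K(x)\|^2/(2u)$. Therefore

$$\ell\le\frac{2\|\nabla K(x)\|}u,\qquad K(x)-K(x^+)\ge\frac{\beta\eta}4\|\nabla K(x)\|\,\ell. \tag{6.1}$$

By (3.4), every cluster point of every run is stationary.

### 6.1. A separating stationary set

Let $K(x)=x_1|x_1|$ on $\mathbb R^n$, with $u=8$. Then $Z$ is a hyperplane, (E) holds, and there is no local minimizer. If $x_1>0$, then (6.1) gives
$$x_1^+\ge x_1/2,\qquad\ell\le\frac4{\beta\eta}(x_1-x_1^+).$$
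So every run from this half-space has finite length and converges to a point of $Z$. The connectedness requirement in (N) cannot be dropped, and neither can $n\ge2$ in Corollary 5.5(a), since for $n=1$ we may make $K$ coercive by changing it on $x_1<-1$.

### 6.2. The error bound and the threshold

For $\alpha\ge2$ and $a\ge1$, let
$$K(x)=x_1|x_1|^{\alpha-1}+ax_2^2,\qquad u=24a.$$
The origin is the only stationary point, and it is not a local minimizer.

**Proposition 6.1.** *Suppose that $b>0$ and $\alpha2^\alpha\sqrt{b^{\alpha-2}/a}\le\beta\eta/4$. Then every run started in the open set*
$$V=\{x\mid x_1>0,\ ax_2^2<x_1^\alpha,\ K(x)<b^\alpha\}$$
*converges to the origin.*

*Proof.* Since $V$ is bounded and contains no stationary point, it suffices to show that $V$ is invariant. Let $x\in V$, and put $m=\sqrt{ax_1^\alpha}$ and $\tau=\sqrt{x_1^{\alpha-2}/a}$. Then $\alpha2^\alpha\tau\le\beta\eta/4$ and $\|\nabla K(x)\|\le\alpha\tau m+2m\le3m$. By (6.1), $\ell\le m/(4a)=\tau x_1/4$. Hence $x_1^+>0$, and

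$$|(x_1^+)^\alpha-x_1^\alpha|\le\alpha2^{\alpha-1}\tau m\ell\le\beta\eta m\ell/8. \tag{6.2}$$

If $a|x_2|\ge m/2$, then $\|\nabla K(x)\|\ge m$. By (6.1) and (6.2), the negative quantity $K-2x_1^\alpha=ax_2^2-x_1^\alpha$ does not increase.

If $a|x_2|<m/2$, then $a|x_2^+|\le3m/4$, so $a(x_2^+)^2\le\frac9{16}x_1^\alpha$. On the other hand, (6.2) gives $(x_1^+)^\alpha\ge\frac{31}{32}x_1^\alpha$.

Since $K$ decreases, $x^+\in V$ in both cases. ∎

For $\alpha>2$, take $a=1$ and $b$ small. The proposition then applies for every $\eta>0$, although $\|\nabla K(x)\|\ge\kappa\|x\|^{\alpha-1}$ near the origin for some $\kappa>0$. So (E) cannot be replaced by an error bound with any exponent greater than one.

For $\alpha=2$ the origin is admissible. Given $\eta>0$, the proposition applies when $a$ is large, so no positive threshold works for all problems. In this example the exact directions $p(x^\nu)$ also lead from all of $V$ to the origin. By Theorem 5.2, a full rule with sufficiently small $\eta$ does so with probability zero.

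## 7. Discussion and Conclusions

The error bound is normally used to obtain a rate of convergence to a stationary point. We have shown that, for the Gauss–Newton method of [1] with random directions, it also forces the limit to be a local minimizer whenever (N) holds. This includes saddles that attract an open set under the exact method.

The result is qualitative. The path length in Lemma 5.3 is bounded only exponentially in the dimension, and the resulting threshold and escape probability are very small. We make no claim about practical escape times. The theorem also does not cover strict saddles at which (E) or (N) fails, where results based on smooth structure [6, 7, 13] may still apply.

For a nonsmooth $\rho$, the uniform distribution on $D(x,\eta)$ need not be full, which is why we used (4.2). Whether the theorem holds for the uniform distribution in that case, and whether it extends to hard constraints, are questions we leave open.
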